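# A projected algorithm with Meir–Keeler contraction for pseudocontractive mappings that need not have fixed points

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a continuous pseudocontractive self-mapping of a closed convex subset of a Hilbert space, bounded on bounded sets. We give a projected algorithm with a Meir–Keeler contraction that does not require $T$ to have a fixed point. If $\|x-Tx\|$ attains its infimum $\sigma$, the iterates converge strongly to the minimizer selected by the contraction. Otherwise their norms tend to infinity.

If $T$ is Lipschitzian and $\sigma$ is attained, a refinement has the same limit and displacement $\sigma+o(1/n)$ after $n$ evaluations of $T$. In infinite dimensions this rate is optimal among deterministic methods with bounded outputs, although unbounded outputs can achieve $\sigma+O(1/n^2)$ when $\sigma>0$. We determine the trade-off between these two rates up to absolute constants.

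## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *pseudocontractive* when
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in C,$$
that is, when $I-T$ is monotone. Besides the fixed point set $\mathrm{Fix}(T)$, we consider the *minimal displacement* and the set where it is attained:
$$\sigma=\inf_{x\in C}\|x-Tx\|,\qquad \mathrm{Min}(T)=\{x\in C:\|x-Tx\|=\sigma\}.$$
If $T$ has a fixed point, then $\mathrm{Min}(T)=\mathrm{Fix}(T)$. In general, $\mathrm{Min}(T)$ consists of the least-squares solutions of $x=Tx$.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [21], and Kimura and Nakajo [11] combined it with Meir–Keeler contractions. Yao, Shahzad, Liou and Zhu obtained the following version for pseudocontractions.

**Theorem 1.1** (Projected Algorithm, [24]). *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction, $L>1$, with $\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a Meir–Keeler contraction. Starting from $x_0\in C_0=C$, put*
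$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ C_{n+1}=\{z\in C_n:\|(1-\alpha_n)x_n+\alpha_nTy_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=\mathrm{proj}_{C_{n+1}}f(x_n),\end{cases}\tag{1.1}$$
*where $0<a<\alpha_n\le\beta_n<b<1/(\sqrt{1+L^2}+1)$. Then $x_n$ converges strongly to $x^\dagger=\mathrm{proj}_{\mathrm{Fix}(T)}f(x^\dagger)$.*

**Remark 1.2.** Related results dispense with Lipschitz continuity [7], weaken monotonicity [1], or give residuals of order $1/n$ [8, 9, 12, 22, 25]. They all concern problems that have a solution. Without one, the iterates of hybrid projection methods escape to infinity (see [19]). For example, (1.1) diverges for every nonzero translation of $H$, although then $\mathrm{Min}(T)=H$.

For nonexpansive mappings without fixed points, the following results are known.

**Theorem 1.3** (Picard Algorithm, [16]). *Let $T:H\to H$ be nonexpansive. The closure of the range of $I-T$ has a unique element $v$ of least norm, and $(x-T^nx)/n\to v$ for every $x\in H$.*

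**Theorem 1.4** (Picard and Halpern Algorithms, [15]). *Suppose also that $\mathrm{Min}(T)\neq\emptyset$, and let $D=d(x_0,\mathrm{Min}(T))$. Then $\|(x_0-T^nx_0)/n-v\|=O(D/n)$. The Halpern iterates $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ satisfy $\|x_n-Tx_n-v\|=O(D/n)$ up to a logarithmic factor.*

**Remark 1.5.** These iterations approximate $v$. When $v\ne0$ they are unbounded, so they do not converge to a point of $\mathrm{Min}(T)$. For Douglas–Rachford operators, $\mathrm{Min}(T)$ describes the normal solutions of Bauschke, Hare and Moursi [5]. Weak convergence to such solutions is known for subdifferentials under additional assumptions [6]. Generalized roots of unsolvable monotone equations were also studied by Popov [17]. We have not been able to consult that paper, and we claim no priority for the general idea of estimating a corrective shift during an iteration.

This paper removes the hypothesis $\mathrm{Fix}(T)\ne\emptyset$ from Theorem 1.1, by modifying the algorithm, and determines the cost of doing so.

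- For every continuous pseudocontraction that is bounded on bounded sets, our algorithm converges strongly to $x^\dagger=\mathrm{proj}_{\mathrm{Min}(T)}f(x^\dagger)$ if $\mathrm{Min}(T)\ne\emptyset$. Otherwise $\|x_n\|\to\infty$ (Theorem 3.2). Neither $\sigma$ nor $v$ has to be known.
- If $T$ is Lipschitzian and $\mathrm{Min}(T)\ne\emptyset$, the same limit is reached with displacement $\sigma+o(1/n)$ (Corollary 3.7).
- Let $\dim H=\infty$, and consider $L$-Lipschitzian pseudocontractions, $L\ge1$, that attain $\sigma$ within distance $D$ of the initial point. Among deterministic methods that use $n\ge64$ evaluations and return a point $x$ within distance $R\ge14D$ of the initial point, the best worst-case value of $\|x-Tx\|^2-\sigma^2$ is, up to absolute constants,
$$\frac{LD^2}{n}\Big(\frac Ln+\frac\sigma R\Big)$$
(Theorem 3.8). The second term is absent when fixed points exist. It expresses a conflict between small displacement and bounded outputs.

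## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The normal cone of $C$ at $x\in C$ is $N_C(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \forall y\in C\}$. The metric projection is nonexpansive, and for $x\in C$,
$$x=\mathrm{proj}_C(u)\iff u-x\in N_C(x).\tag{2.1}$$
In this section $T:C\to C$ is a continuous pseudocontraction. We put
$$A=I-T,\qquad M=A+N_C,$$
with $Mx=\emptyset$ for $x\notin C$.

**Lemma 2.1** ([18, 3]). *The operator $M$ is maximal monotone. Consequently the closure of $\mathrm{ran}\,M$ is convex, each set $M^{-1}a$ is closed and convex, and $J_\lambda=(I+\lambda M)^{-1}$ is single-valued and defined on $H$ for every $\lambda>0$.*

Let $v$ be the element of least norm in the closure of $\mathrm{ran}\,M$. Then
$$\langle a-v,v\rangle\ge0\quad\text{and hence}\quad\|a-v\|^2\le\|a\|^2-\|v\|^2,\qquad a\in\overline{\mathrm{ran}\,M}.\tag{2.2}$$

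**Lemma 2.2.** *We have $\|Ax\|\le\|a\|$ whenever $a\in Mx$. Moreover, $\|v\|=\sigma$ and $\mathrm{Min}(T)=A^{-1}v=M^{-1}v$. In particular, $\mathrm{Min}(T)$ is closed and convex.*

*Proof.* Let $a=Ax+\nu$ with $\nu\in N_C(x)$. Since $Tx\in C$, we have $\langle\nu,Ax\rangle\ge0$, so
$$\|a\|^2\ge\|Ax\|^2+\|\nu\|^2.$$
This proves the first assertion. As $Ax\in Mx$, it also gives $\|v\|=\sigma$. For $a=v$ it forces $\nu=0$, so $M^{-1}v=A^{-1}v$. Finally, $\mathrm{Min}(T)=A^{-1}v$ by (2.2). ∎

The next lemma is a finite form of the Debrunner–Flor theorem [10].

**Lemma 2.3.** *Given $y_1,\dots,y_m\in C$ and $u\in H$, there is $z\in C$ with $\langle Ay_i-u,z-y_i\rangle\le0$ for all $i$.*

*Proof.* The matrix $K_{ij}=\langle Ay_i-u,y_j-y_i\rangle$ satisfies $K_{ij}+K_{ji}\le0$. Thus $\pi^{\top}K\pi\le0$ for every probability vector $\pi$. By the minimax theorem, some probability vector $\pi'$ satisfies $K\pi'\le0$ coordinatewise. Take $z=\sum_j\pi'_jy_j$. ∎

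Nonempty closed convex sets $C_n$ *converge in the sense of Mosco* to a closed convex set $C_\infty$ if two conditions hold:

- every point of $C_\infty$ is the strong limit of a sequence $z_n\in C_n$;
- if $z_j\in C_{n_j}$, $n_j\to\infty$ and $z_j\rightharpoonup z$, then $z\in C_\infty$.

**Lemma 2.4** ([23]). *If $C_n$ converges in the sense of Mosco to $C_\infty\neq\emptyset$, then $\mathrm{proj}_{C_n}x\to\mathrm{proj}_{C_\infty}x$ for every $x\in H$.*

We call $f:C\to C$ a *Meir–Keeler contraction* if each $\varepsilon>0$ admits $\delta>0$ such that $\|f(x)-f(y)\|<\varepsilon$ whenever $\|x-y\|<\varepsilon+\delta$. Following $f$ by a nonexpansive self-mapping of $C$ preserves this property.

**Lemma 2.5** ([13, 20]). *A Meir–Keeler contraction $f:C\to C$ has exactly one fixed point. For each $\varepsilon>0$ there is $r\in(0,1)$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

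The following lemma isolates an argument of [11, 24]. The sets need not be nested.

**Lemma 2.6.** *Let $C_n\subset C$ converge in the sense of Mosco to $C_\infty\ne\emptyset$, and let $f:C\to C$ be a Meir–Keeler contraction. If $x_0\in C$ and $x_{n+1}=\mathrm{proj}_{C_{n+1}}f(x_n)$, then $x_n\to u$, where $u=\mathrm{proj}_{C_\infty}f(u)$.*

*Proof.* The point $u$ exists by Lemma 2.5. Fix $\varepsilon>0$, take $r$ from that lemma, and put $d_n=\|x_n-u\|$. By Lemma 2.4, for large $n$,
$$d_{n+1}\le\|f(x_n)-f(u)\|+\|\mathrm{proj}_{C_{n+1}}f(u)-u\|\le\max\{rd_n,\varepsilon\}+(1-r)\varepsilon .$$
Hence $(d_{n+1}-2\varepsilon)_+\le r(d_n-2\varepsilon)_+$, and $\limsup d_n\le2\varepsilon$. ∎

For the rates we use the fast extragradient method of Lee and Kim [12], which builds on [25]. Composite versions appear in [8, 22]. We include the proof because all our evaluations must take place in $C$.

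**Lemma 2.7.** *Let $T$ be $L$-Lipschitzian, and let $\lambda>0$ be such that $K=1+\lambda(1+L)$ is an integer. Given $c,w\in H$, one can compute, using projections onto $C$ and at most $16K$ evaluations of $T$, a pair $(x,a)=\mathcal R_\lambda(c,w)$ such that*
$$a\in Mx,\qquad\|x+\lambda a-c\|\le\tfrac14\|w-J_\lambda c\|.$$

*Proof.* The mapping $Gx=x+\lambda Ax-c$ is monotone and $K$-Lipschitzian, and $z^*=J_\lambda c$ is a zero of $G+N_C$. Put $h=1/K$, $z_0=\mathrm{proj}_Cw$, $g_0=0$, and
$$\bar z_k=\frac{z_0+kz_k}{k+1},\qquad y_k=\mathrm{proj}_C\Big(\bar z_k-\frac{hk}{k+1}g_k\Big),\qquad z_{k+1}=\mathrm{proj}_C(\bar z_k-hGy_k),$$
$$g_{k+1}=(\bar z_k-z_{k+1})/h+Gz_{k+1}-Gy_k .$$
By (2.1), $g_k\in(G+N_C)z_k$ for $k\ge1$.

Fix $k\geq0$ and write $P=(k+1)g_{k+1}$, $Q=kg_k$ and $W=(k+1)(\bar z_k-z_{k+1})/h$. Since $z_{k+1}\in C$ and $\mathrm{proj}_C$ is nonexpansive,
$$\|P-W\|\le(k+1)K\|z_{k+1}-y_k\|\le\|Q-W\|.$$
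The definition of $W$ gives
$$k(z_{k+1}-z_k)=z_0-z_{k+1}-hW,\qquad(k+1)(z_{k+1}-z_k)=z_0-z_k-hW.$$
Substituting these into $k(k+1)\langle g_{k+1}-g_k,z_{k+1}-z_k\rangle\ge0$, we obtain
$$\langle P,z_{k+1}-z_0\rangle-\langle Q,z_k-z_0\rangle\le-h\langle P-Q,W\rangle .$$
Therefore $V_k=\frac h2k^2\|g_k\|^2+k\langle g_k,z_k-z_0\rangle$ satisfies
$$V_{k+1}-V_k\le\tfrac h2\big(\|P-W\|^2-\|Q-W\|^2\big)\le0.$$
Let $N=8K$. From $V_N\le V_0=0$ and monotonicity,
$$4\|g_N\|^2\le\langle g_N,z_0-z_N\rangle\le\langle g_N,z_0-z^*\rangle\le\|g_N\|\,\|w-z^*\|.$$
Take $x=z_N$ and $a=(g_N+c-z_N)/\lambda$. Each of the $N$ steps uses two evaluations. ∎

## 3. Main results

From now on, $T:C\to C$ is a continuous pseudocontraction that maps bounded sets to bounded sets, and $f:C\to C$ is a Meir–Keeler contraction. Every Lipschitzian pseudocontraction qualifies. We keep the notation $A$, $M$, $v$. Let $\{\beta_n\},\{\gamma_n\}\subset(0,1]$, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

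An auxiliary Mann sequence, with steps normalized as in [2], supplies estimates $v_n$ of $v$. At each step, all the half-spaces are corrected with the latest estimate and slightly relaxed.

**Algorithm 3.1.** Choose $x_0=w_0\in C$. For $n\ge0$, put $\alpha_n=\gamma_n/(1+\|w_n-Tw_n\|)$, $t_n=\alpha_0+\dots+\alpha_n$, and
$$\begin{cases}w_{n+1}=(1-\alpha_n)w_n+\alpha_nTw_n,\qquad v_n=(x_0-w_{n+1})/t_n,\\[2pt] y_n=\mathrm{proj}_C\big((1-\beta_n)x_n+\beta_n(Tx_n+v_n)\big),\\[2pt] C_{n+1}=\{z\in C:\langle y-Ty-v_n,z-y\rangle\le t_n^{-1/2}(1+\|y-x_0\|)\ \ \forall y\in Y_n\},\\[2pt] x_{n+1}=\mathrm{proj}_{C_{n+1}}f(x_n),\end{cases}\tag{3.1}$$
where $Y_n=\{w_0,\dots,w_n,y_0,\dots,y_n\}$.

**Theorem 3.2.** *Assume one of the following:*

*(a) $\{\beta_n\}$ has arbitrarily small positive cluster points;*

*(b) $T$ is $L$-Lipschitzian and $\{\beta_n\}$ has a cluster point in $(0,1/(1+L))$.*

*Then $v_n\to v$, and the following alternative holds.*

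*(i) If $\mathrm{Min}(T)\ne\emptyset$, then $x_n$ converges strongly to the unique point $x^\dagger=\mathrm{proj}_{\mathrm{Min}(T)}f(x^\dagger)$.*

*(ii) If $\mathrm{Min}(T)=\emptyset$, then $\|x_n\|\to\infty$.*

**Remark 3.3.** Each $C_{n+1}$ is closed and convex, and it is nonempty by Lemma 2.3. So the algorithm is always well defined. It uses three new values of $T$ per step. In case (i), $x^\dagger$ exists and is unique by Lemmas 2.2 and 2.5.

Condition (a) requires no information about $T$: it holds if each number $1/k$ occurs infinitely often. Under the hypotheses of Theorem 1.1, condition (b) holds and $x^\dagger$ is the limit in that theorem.

*Proof.* **Step 1. We show that $t_n\to\infty$ and $v_n\to v$.** Fix $y\in C$. Since $w_{n+1}=w_n-\alpha_nAw_n$ and $\alpha_n\|Aw_n\|\le\gamma_n$, monotonicity gives
$$\|w_{n+1}-y\|^2\le\|w_n-y\|^2+2\alpha_n\|Ay\|\,\|w_n-y\|+\gamma_n^2 .$$
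Thus $d_n=(\|w_n-y\|^2+\sum_{i\ge n}\gamma_i^2)^{1/2}$ satisfies $d_{n+1}\le d_n+\alpha_n\|Ay\|$, and
$$\|w_{n+1}-y\|\le d_0+t_n\|Ay\|.\tag{3.2}$$
If $\{t_n\}$ were bounded, then $\{w_n\}$ and $\{Aw_n\}$ would be bounded. Then $\inf\alpha_n/\gamma_n>0$, contradicting $\sum\gamma_n=\infty$. Hence $t_n\to\infty$.

Now (3.2) gives $\limsup\|v_n\|\le\|Ay\|$ for every $y\in C$, so $\limsup\|v_n\|\le\sigma$. As $v_n$ is a convex combination of $Aw_0,\dots,Aw_n$, inequality (2.2) yields $v_n\to v$.

**Step 2. We identify the limit set.** Let $Y=\bigcup_nY_n$ and
$$C_\infty=\{z\in C:\langle Ay-v,z-y\rangle\le0\ \ \forall y\in Y\}.$$
This set is closed and convex. It contains $\mathrm{Min}(T)$, by Lemma 2.2 and monotonicity. For fixed $y\in Y$, Step 1 allows us to pass to the limit in the inequality defining $C_{n+1}$. Hence
$$z_j\in C_{n_j},\quad n_j\to\infty,\quad z_j\rightharpoonup z\quad\Longrightarrow\quad z\in C_\infty.\tag{3.3}$$

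**Step 3. If $C_\infty\neq\emptyset$, then $C_n$ converges to $C_\infty$ in the sense of Mosco.** Let $z\in C_\infty$. We compensate for the drift of $w_n$, as is done for Picard iterates in [4]. Put $t_{-1}=0$, $b_n=Aw_n-v$ and $\xi_n=w_n+t_{n-1}v-z$. Then $\xi_{n+1}=\xi_n-\alpha_nb_n$. Since $w_n\in Y$, (2.2) gives
$$\langle b_n,\xi_n\rangle=\langle b_n,w_n-z\rangle+t_{n-1}\langle b_n,v\rangle\ge0,\qquad\|b_n\|\le\|Aw_n\|.$$
Therefore $\|\xi_{n+1}\|^2\le\|\xi_n\|^2+\gamma_n^2$, and $\{\xi_n\}$ is bounded. Because $t_n(v_n-v)=\xi_0-\xi_{n+1}$, there is a constant $K$ with $\|v_n-v\|\le K/t_n$. For all $y\in Y_n$ it follows that
$$\langle Ay-v_n,z-y\rangle\le\frac K{t_n}\|z-y\|\le\frac{K(1+\|z-x_0\|)}{t_n}\,(1+\|y-x_0\|).$$
Since $t_n\to\infty$, we have $z\in C_{n+1}$ for all large $n$. Together with (3.3), this proves the claim.

**Step 4. If $C_\infty\ne\emptyset$, then $\mathrm{Min}(T)\neq\emptyset$ and $x_n\to x^\dagger$.** By Step 3 and Lemma 2.6, $x_n\to u=\mathrm{proj}_{C_\infty}f(u)$. Let $\beta>0$ be a cluster point of $\{\beta_n\}$. Along a subsequence,
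$$y_n\to y^\beta:=\mathrm{proj}_C\big(u-\beta(Au-v)\big).$$
As $u\in C_\infty$ and $y_n\in Y$, continuity gives $\langle Ay^\beta-v,u-y^\beta\rangle\le0$. By (2.1),
$$\|u-y^\beta\|^2\le\beta\langle Au-v,u-y^\beta\rangle\le\beta\langle Au-Ay^\beta,u-y^\beta\rangle .$$
Using (2.1) once more, we have
$$\frac{\|u-y^\beta\|}\beta\le\|Au-Ay^\beta\|,\qquad\frac{u-y^\beta}\beta+v-Au\in N_C(y^\beta).\tag{3.4}$$

Under (b), choose $\beta<1/(1+L)$. The first relation forces $y^\beta=u$, and the second gives $v-Au\in N_C(u)$.

Under (a), let $\beta\to0$ through positive cluster points. Then $y^\beta\to u$, and the first relation gives $(u-y^\beta)/\beta\to0$. The graph of $N_C$ is closed, so again $v-Au\in N_C(u)$.

In both cases $u\in M^{-1}v=\mathrm{Min}(T)$. Since $\mathrm{Min}(T)\subset C_\infty$, the point $u$ is also the nearest point to $f(u)$ in $\mathrm{Min}(T)$. Thus $u=x^\dagger$.

**Step 5. Conclusion.** If $\mathrm{Min}(T)\ne\emptyset$, then $C_\infty\ne\emptyset$, and Step 4 proves (i). If $\mathrm{Min}(T)=\emptyset$, then $C_\infty=\emptyset$ by Step 4. By (3.3), $\{x_n\}$ has no weakly convergent subsequence, and hence no bounded subsequence. This proves (ii). ∎

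**Remark 3.4.** The sequence $\{w_n\}$ is unbounded when $\sigma>0$. Distant evaluations cannot be avoided in general. Suppose that a deterministic method, applied to $Tx=x-1$ on $\mathbb R$, keeps its evaluation points and outputs in $[-K,K]$. It then behaves identically on the nonexpansive mapping $T'x=\max\{x-1,-K-2\}$, and fails to approach $\mathrm{Min}(T')=\{-K-2\}$.

We turn to rates. Let $T$ be $L$-Lipschitzian with $L\ge1$. The next procedure refines a point $z$. Its parameter $\varrho$ limits how far the output may drift in the direction $-v$.

**Algorithm 3.5.** Let $z\in C$, an integer $n\ge64$ and $\varrho\in[0,\infty]$ be given. Let $m$ be the largest integer with $64\cdot2^m\le n$, and put $\lambda_k=2^k/(1+L)$.

1. Set $u_0=z-Tz$. For $k=1,\dots,m$, let $u_k$ be the second component of $\mathcal R_{\lambda_k}(z,\ z-\lambda_ku_{k-1})$.
2. Let $\tau$ be the largest number in $[0,\lambda_m]$ with $\tau\|u_m\|\le\varrho$.
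3. Return the first component $\hat z$ of $\mathcal R_{\lambda_m}\big(z+(\lambda_m-\tau)u_m,\ z-\tau u_m\big)$.

**Theorem 3.6.** *Let $T$ be $L$-Lipschitzian, $L\geq1$, with $\mathrm{Min}(T)\ne\emptyset$. Let $D\ge d(z,\mathrm{Min}(T))$ and $c_0=1536$. Algorithm 3.5 uses at most $n$ evaluations of $T$, and*
$$\|\hat z-z\|\le7D+\varrho,\qquad\|\hat z-T\hat z\|\le\sigma+c_0\frac{LD}n.\tag{3.5}$$
*If $\varrho>0$ and $\varrho\ge3D$, then also*
$$\|\hat z-T\hat z\|^2-\sigma^2\le c_0^2\,\frac{LD^2}n\Big(\frac Ln+\frac\sigma\varrho\Big).\tag{3.6}$$

*Proof.* By Lemma 2.7, the number of evaluations is at most
$$1+\sum_{k=1}^m16(1+2^k)+16(1+2^m)=48\cdot2^m+16m-15\le64\cdot2^m\le n.$$

Choose $p\in\mathrm{Min}(T)$ with $\|z-p\|\le D$. Consider any $\lambda>0$, $s\in[0,\lambda]$ and $a\in Mx$, and put
$$b=a-v,\qquad\xi=x+sv-p.$$
Monotonicity and (2.2) give $\langle b,\xi\rangle\ge s\langle b,v\rangle\ge0$. Expanding $\|\xi+\lambda b\|^2$, we obtain
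$$\|\xi\|^2+\lambda^2\|b\|^2+2\lambda s\langle b,v\rangle\le\|x+\lambda a-(\lambda-s)v-p\|^2.\tag{3.7}$$
All three terms on the left are nonnegative.

Let $u\in H$, $\eta=\|u-v\|$ and $c=z+(\lambda-s)u$. Applying (3.7) to the pair $(J_\lambda c,(c-J_\lambda c)/\lambda)$ gives
$$\|J_\lambda c+sv-p\|\le\|c-(\lambda-s)v-p\|\le D+(\lambda-s)\eta .$$
Hence
$$\|z-su-J_\lambda c\|\le\|z-p\|+s\eta+\|J_\lambda c+sv-p\|\le2D+\lambda\eta.$$
For $(x,a)=\mathcal R_\lambda(c,z-su)$, Lemma 2.7 therefore gives $\|x+\lambda a-c\|\le(2D+\lambda\eta)/4$. By (3.7), this pair satisfies
$$\|\xi\|^2+\lambda^2\|b\|^2+2\lambda s\langle b,v\rangle\le\Big(\tfrac32D+\big(\tfrac54\lambda-s\big)\eta\Big)^2.\tag{3.8}$$

We claim that
$$\lambda_k\|u_k-v\|\le3D,\qquad0\le k\le m.\tag{3.9}$$
For $k=0$ this follows from $\|Az-Ap\|\le(1+L)D$. If it holds for $k-1$, then $\lambda_k\|u_{k-1}-v\|\le6D$. Inequality (3.8) with $s=\lambda=\lambda_k$ and $u=u_{k-1}$ gives $\lambda_k\|u_k-v\|\le\frac32D+\frac64D=3D$, as required.

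For the last call, take $\lambda=\lambda_m$, $s=\tau$ and $u=u_m$. By (3.8) and (3.9), the resulting pair $(\hat z,a)$ satisfies
$$\|\hat z+\tau v-p\|^2+\lambda^2\|b\|^2+2\lambda\tau\langle b,v\rangle\le36D^2.\tag{3.10}$$
Since $u_m\in\mathrm{ran}\,M$, we have $\tau\sigma\le\tau\|u_m\|\le\varrho$. Thus $\|\hat z-z\|\le6D+\varrho+D$. By Lemma 2.2,
$$\|A\hat z\|\le\|a\|\le\sigma+6D/\lambda.$$
As $2^m>n/128$ and $1+L\le2L$, we have $1/\lambda\le256L/n$. This proves (3.5).

Finally, let $\varrho>0$ and $\varrho\ge3D$. Either $\tau=\lambda$, or (3.9) gives
$$\frac1\tau=\frac{\|u_m\|}\varrho\le\frac\sigma\varrho+\frac{3D}{\lambda\varrho}.$$
In both cases $1/\tau\le1/\lambda+\sigma/\varrho$. Since $\tau\le\lambda$, (3.10) yields
$$\|A\hat z\|^2-\sigma^2\le\|b\|^2+2\langle b,v\rangle\le\frac{36D^2}{\lambda\tau}\le\frac{36D^2}\lambda\Big(\frac1\lambda+\frac\sigma\varrho\Big),$$
and (3.6) follows. ∎

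For $\varrho=\infty$, (3.6) and (2.2) give $\|\hat z-T\hat z-v\|\le c_0LD/n$. This is the residual order in Theorem 1.4 without the logarithm, now for all Lipschitzian pseudocontractions that attain $\sigma$. If $\sigma>0$, it also follows from (3.6) that $\|\hat z-T\hat z\|=\sigma+O(1/n^2)$. The choice $\varrho=0$ preserves strong convergence instead.

**Corollary 3.7.** *In Theorem 3.2, let $T$ be $L$-Lipschitzian, $L\geq1$, with $\mathrm{Min}(T)\ne\emptyset$. For $n\ge64$, let $k$ be the largest power of $2$ not exceeding $n$. Let $\hat x_n$ be the output of Algorithm 3.5 with $z=x_k$, budget $k$ and $\varrho=0$. Then $\hat x_{64},\dots,\hat x_n$ together require at most $5n$ evaluations of $T$, and*
$$\hat x_n\to x^\dagger,\qquad\|\hat x_n-T\hat x_n\|=\sigma+o(1/n).$$

*Proof.* Algorithm 3.1 uses at most $3n$ evaluations, and the refinements use at most $2n$. Apply (3.5) with $D=\|x_k-x^\dagger\|$, which tends to $0$, and note that $k>n/2$. ∎

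We now show that these estimates are sharp. Let $C=H$ and take $0$ as the initial point. A *deterministic method* chooses each evaluation point as an arbitrary function of the values of $T$ already received. After $n$ evaluations it returns a point $\hat x_n$, which is also an arbitrary function of these values.

Let $\mathcal P(L,\sigma,D)$ be the class of $L$-Lipschitzian pseudocontractions on $H$ whose minimal displacement equals $\sigma$ and is attained at a point of norm at most $D$. Define
$$E(n,R)=\inf\ \sup_{T\in\mathcal P(L,\sigma,D)}\big(\|\hat x_n-T\hat x_n\|^2-\sigma^2\big),$$
where the infimum is over deterministic methods with $\|\hat x_n\|\le R$ on the whole class.

**Theorem 3.8.** *Let $\dim H=\infty$, $L\ge1$ and $\sigma\ge0$.*

*(i) For $D>0$, $n\ge64$ and $14D\le R\le\infty$,*
$$\frac1{17}\,\frac{LD^2}n\Big(\frac Ln+\frac\sigma R\Big)\le E(n,R)\le2c_0^2\,\frac{LD^2}n\Big(\frac Ln+\frac\sigma R\Big).$$

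*(ii) For every deterministic method and every positive sequence $\varepsilon_n\to0$, there is $T\in\mathcal P(L,\sigma,1)$ such that either $\{\hat x_n\}$ is unbounded or*
$$\limsup_{n\to\infty}\frac{n\,(\|\hat x_n-T\hat x_n\|-\sigma)}{\varepsilon_n}=\infty .$$

*Proof.* The upper bound in (i) is Theorem 3.6 with $z=0$ and $\varrho=R/2$. For the lower bounds we use shifts along adaptively chosen orthonormal vectors, a standard device [14, 15]. We couple them to a nonlinear scalar term, which produces the dependence on $R$.

Fix a method. Let $k$ range over a finite or countable set. Choose integers $n_k\ge1$ and finite numbers $D_k,R_k>0$ with $\sum_kD_k^2\le D^2$ and $R_k\ge D$. Write $H=\mathbb R\oplus\bigoplus_kH_k$ orthogonally, with every $H_k$ infinite-dimensional.

**Step 1. One block.** We omit the index $k$ in this step. Put
$$\mu=\frac1{n+1},\qquad q=\sqrt{1-\mu},\qquad\ell=\frac{4R}D,\qquad\kappa=\frac\mu{\ell^2}.$$
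Then $q^n\ge e^{-1/2}>1/2$. Let $e_0,e_1,\dots$ be an orthonormal sequence in the block, to be chosen later. Define
$$Sx=\sum_{j\ge0}\langle x,e_j\rangle e_{j+1},\qquad p=D\sqrt\mu\sum_{j\ge0}q^je_j,$$
$$Gx=x-qSx-D\sqrt\mu\,e_0,\qquad\psi(t,x)=\kappa\big(t+\min\{\ell\|x-p\|,2R\}\big)_+ .$$
Then $\|p\|=D$, $Gp=0$ and $\psi(0,p)=0$.

Let $\Delta$ denote the difference of a quantity at two points $(t,x)$ and $(t',x')$. From $\|\Delta x-\Delta G\|\le q\|\Delta x\|$ we get
$$2\langle\Delta G,\Delta x\rangle\ge\|\Delta G\|^2+\mu\|\Delta x\|^2.$$
The function $s\mapsto\kappa s_+$ is nondecreasing and $\kappa$-Lipschitzian, and the minimum in $\psi$ is $\ell$-Lipschitzian in $x$. Hence
$$2\,\Delta\psi\,\Delta t\ge\frac{2(\Delta\psi)^2}\kappa-2\ell|\Delta\psi|\,\|\Delta x\|\ge\frac{(\Delta\psi)^2}\kappa-\mu\|\Delta x\|^2.$$
Adding the two inequalities gives
$$2\langle\Delta G,\Delta x\rangle+2\,\Delta\psi\,\Delta t\ge\|\Delta G\|^2+(\Delta\psi)^2/\kappa.\tag{3.11}$$

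Suppose now that $x\perp e_j$ for all $j\ge n$. Then $\|x-p\|\ge Dq^n\ge D/2$. Also, by telescoping,
$$\sum_{j=0}^nq^{-j}\langle Gx,e_j\rangle=-D\sqrt\mu,$$
so $D\sqrt\mu\le\sqrt{n+1}\,q^{-n}\|Gx\|$. For such $x$ we conclude that
$$\psi(t,x)=\kappa(t+2R)_+,\qquad\|Gx\|\ge\mu D/2.\tag{3.12}$$

**Step 2. The mapping.** Define $B:H\to H$ by
$$B\big(t,(x^k)_k\big)=\Big(\sum_k\psi_k(t,x^k),\ (G_kx^k)_k\Big).$$
This is well defined, because $\sum\kappa_k\le1$, $\sum\kappa_kR_k\le D$ and
$$0\le\psi_k\le\kappa_k(|t|+2R_k),\qquad\|G_kx^k\|\le2\|x^k\|+D_k.$$
By Cauchy–Schwarz, $(\sum\Delta\psi_k)^2\le\sum(\Delta\psi_k)^2/\kappa_k$. Summing (3.11) therefore gives
$$2\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2,\qquad x,y\in H.$$
Thus $B$ is monotone and $I-B$ is nonexpansive. With $\theta=(L+1)/2\ge1$, put
$$Tx=x-\theta Bx-(\sigma,0).$$
This mapping is pseudocontractive, and it is Lipschitzian with constant $(\theta-1)+\theta=L$. Moreover, for $x=(t,(x^k)_k)$,
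$$\|x-Tx\|^2=\Big(\sigma+\theta\sum_k\psi_k(t,x^k)\Big)^2+\theta^2\sum_k\|G_kx^k\|^2\ge\sigma^2,\tag{3.13}$$
with equality at $(0,(p_k)_k)$. Hence $T\in\mathcal P(L,\sigma,D)$ for every choice of the orthonormal sequences.

**Step 3. Choice of the orthonormal sequences.** We run the method and proceed in all blocks simultaneously. Consider block $k$, and let $(t_i,\zeta_i)$ be the components in $\mathbb R\oplus H_k$ of the $i$-th evaluation point.

For $1\le i\le n_k$, once this point is known, choose a unit vector $e_{i-1}\in H_k$ orthogonal to the earlier $e_j$ and to $\zeta_1,\dots,\zeta_i$. In the answer, use
$$\zeta_i-q_k\sum_{j\le i-2}\langle\zeta_i,e_j\rangle e_{j+1}-D_k\sqrt{\mu_k}\,e_0\qquad\text{and}\qquad\kappa_k(t_i+2R_k)_+$$
as the values of $G_k$ and $\psi_k$. These involve only vectors already chosen, and they obey the bounds in Step 2.

After $n_k$ answers, $\hat x_{n_k}$ is determined. Complete the orthonormal sequence with vectors $e_j\in H_k$, $j\ge n_k$, orthogonal to $\zeta_1,\dots,\zeta_{n_k}$ and to $\hat x_{n_k}$. From then on, use the true values in this block.

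By construction, $\zeta_i\perp e_j$ whenever $i\le n_k$ and $j\ge i-1$. By the definition of $G_k$ and (3.12), every answer is therefore a true value of the final mapping $T$. Also, (3.12) applies to the $H_k$-component of $\hat x_{n_k}$. If $\|\hat x_{n_k}\|\le R_k$, its scalar component is at least $-R_k$, so $\psi_k\ge\kappa_kR_k$ there. Since $\theta\ge L/2$, (3.13) gives
$$\|\hat x_{n_k}-T\hat x_{n_k}\|^2\ge(\sigma+s_k)^2+\frac{L^2D_k^2}{16(n_k+1)^2},\tag{3.14}$$
where
$$s_k=\frac{LD_k^2}{32(n_k+1)R_k}\quad\text{if }\|\hat x_{n_k}\|\le R_k,\qquad s_k=0\quad\text{otherwise}.$$

**Step 4. Conclusion.** For (i), use one block with $n_1=n$, $D_1=D$ and $R_1=R$. If $R=\infty$, take $R_1=D$ instead. By (3.14),
$$E(n,R)\ge\frac{LD^2}{16(n+1)}\Big(\frac L{n+1}+\frac\sigma R\Big).$$
This implies the stated bound, since $16(65/64)^2<17$.

For (ii), take $D=1$, $D_k=2^{-k}$ and $R_k=k$ for $k\ge1$. Choose increasing integers $n_k$ with $\varepsilon_{n_k}\le4^{-k}/k^2$. If $\{\hat x_n\}$ is bounded, then for all large $k$, (3.14) gives
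$$\|\hat x_{n_k}-T\hat x_{n_k}\|-\sigma\ge\frac{4^{-k}}{64\,k\,n_k}\ge\frac k{64}\cdot\frac{\varepsilon_{n_k}}{n_k}.$$
This proves (ii). ∎

We close with two consequences of Theorem 3.2. In both, the parameters are assumed to satisfy the conditions of that theorem.

**Corollary 3.9.** *Let $G:H\to H$ be continuous, monotone and bounded on bounded sets, and let $b\in H$. Apply Algorithm 3.1 with $Tx=x-Gx+b$ and $f\equiv x_0$. If $\|Gx-b\|$ has a minimizer, then $x_n$ converges strongly to the minimizer nearest to $x_0$. Otherwise $\|x_n\|\to\infty$.*

For $x_0=0$, the limit is the nonlinear counterpart of the Moore–Penrose solution of $Gx=b$. It is obtained from values of $G$ alone.

**Corollary 3.10.** *Let $B_1,B_2$ be maximal monotone operators on $H$, and put $Q_i=(I+B_i)^{-1}$. Apply Algorithm 3.1 to the Douglas–Rachford operator $T=I-Q_1+Q_2(2Q_1-I)$. If the normal problem*
$$v\in B_1x+B_2(x-v)\tag{3.15}$$
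*has a solution, then $Q_1x_n$ converges strongly to a solution. Otherwise $\|x_n\|\to\infty$.*

*Proof.* The mapping $T=\frac12\big(I+(2Q_2-I)(2Q_1-I)\big)$ is nonexpansive. Let $z\in H$ and $x=Q_1z$, so that $z-x\in B_1x$. Then $z-Tz=v$ holds exactly when $v-(z-x)\in B_2(x-v)$. Hence $Q_1$ maps $\mathrm{Min}(T)$ into the solution set of (3.15). Conversely, if $a\in B_1x$ and $v-a\in B_2(x-v)$, then $x+a\in\mathrm{Min}(T)$. The result follows from Theorem 3.2 and the continuity of $Q_1$. ∎
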